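\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\Clow}{C_{\mathsf{low}}}
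\newcommand{\Cupp}{C_{\mathsf{upp}}}
\newcommand{\Cabs}{C_{\mathsf{abs}}}
\newcommand{\Cnear}{C_{\mathsf{near}}}
\newcommand{\Cfar}{C_{\mathsf{far}}}
\newcommand{\Dupp}{D_{\mathsf{upp}}}
\newcommand{\Dshift}{D_{\mathsf{shift}}}

\title{How much prior mismatch is too much?\\ Sharp bounds for Bayesian recovery with general noise distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a random signal from $m$ noisy linear measurements by posterior sampling with an inexact prior. Adcock and Huang bounded the error by a multiple of $\eta+\sigma$, where $\eta$ is the radius of an approximate cover of the prior and $\sigma$ is the noise level. Their theorem relies on two-sided concentration of the forward operator, concentration of the noise and a density shift bound. We prove a general bound that implies theirs and also applies when upper concentration and density shift bounds fail. For independent, possibly heavy-tailed rows and a broad class of noise laws, it gives the error $\eta+\sigma\sqrt{k/m}+\sqrt{\varepsilon\sigma}$, where $k$ is the logarithm of the covering number and $\varepsilon$ is the Wasserstein mismatch. The last term is absent when $\varepsilon\ll\sigma/\sqrt m$. For Gaussian noise we prove matching lower bounds. When the prior is exact, the first two terms bound the error for \emph{every} i.i.d.\ noise law. For Gaussian matrices we give a necessary and sufficient condition on the noise density for stability under mismatch, and we find the exact asymptotic worst-case error for priors with few dominant atoms. This answers the question of whether the density shift assumption can be removed. For the true posterior it can be weakened but not dropped, whereas a modified likelihood needs no such assumption.
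\end{abstract}

\section{Introduction}

Many tasks in imaging and signal processing require the reconstruction of a vector $x^*\in\bbR^n$ from \emph{measurements}
\begin{equation}\label{meas}
y=Ax^*+e\in\bbR^m,
\end{equation}
often with $m\ll n$. In the Bayesian formulation, the signal $x^*\sim\cR$, the forward operator $A\sim\cA$ and the noise $e\sim\cE$ are independent. The user has only an approximation $\cP$ of $\cR$, such as a trained generative model, and reconstructs $x^*$ by drawing $\hat x$ from the posterior $\cP(\cdot\,|\,y,A)$.

Jalal, Karmalkar, Dimakis and Price \cite{JKDP} analysed this method for Gaussian matrices and Gaussian noise. Adcock and Huang \cite{AH} extended the analysis to general $\cA$ and $\cE$. Both works bound the error by a quantity that stays above the noise level, however many measurements are taken. Moreover, the general bound is effective only when $\nm{Ax}$ and $\nm{e}$ have very light upper tails, and it needs a pointwise bound on ratios of the noise density. Whether this last assumption can be removed is asked in \cite[\S5]{AH}. This leads to the question we study: \emph{How accurate is posterior sampling with an inexact prior, and what must really be assumed about $\cA$ and $\cE$?}

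\subsection{Overview}

We begin with the conditions and a special case of the main result. Throughout, $0<\delta\le1/4$ and $\ell=\log(1/\delta)$.

\medskip\noindent\textbf{(i) Prior mismatch.} $W_p(\cR,\cP)\le\varepsilon\delta^{1/p}$ for some $\varepsilon\ge0$ and $1\le p\le\infty$. Our $\varepsilon$ is thus the quantity written $\varepsilon/\delta^{1/p}$ in \cite[\S3]{AH}.

\medskip\noindent\textbf{(ii) Prior complexity.} For at least one of $\cR$ and $\cP$, a set of measure at least $1-\delta$ is covered by at most $\E^k$ balls of radius $\eta\ge0$ (see \S\ref{ss:cov}).

\medskip\noindent Our general result uses only (i) and (ii). The next three conditions make it easier to read.

\medskip\noindent\textbf{(iii) Lower concentration of $\cA$.} $\bbP[\nm{Av}\le t\nm v]\le\Clow(t)$ for every nonzero difference $v$ between a point of $\supp(\cP)$ and a centre of the cover.

\medskip\noindent\textbf{(iv) Gaussian noise.} $\cE=\cN(0,\frac{\sigma^2}{m}I)$ with $\sigma>0$.

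\medskip\noindent\textbf{(v) A weak upper bound for $\cA$.} For some $\theta\ge1$, $\bbP[\nm{Au}>\theta\nm u]\le\delta$ for each fixed $u\in\bbR^n$. By Markov's inequality, every isotropic $\cA$ satisfies this with $\theta=\delta^{-1/2}$.

\begin{theorem}[Simplified main result]\label{t:simp}
Suppose that (i)--(v) hold. Set $s=\theta\varepsilon\sqrt m/\sigma$, $\Lambda=s^2/2+s\sqrt{2\ell}$ and
\[
r_0=\theta(\eta+\varepsilon)+\sigma\sqrt{\frac{k+\ell}{m}}+\one_{\Lambda>1}\Big[\sqrt{\theta\varepsilon\sigma}+\sigma\Big(\frac{\ell}{m}\Big)^{1/4}\Big].
\]
There is a universal constant $C$ such that, for all $d\ge1$,
\[
\bbP\big[\nm{x^*-\hat x}\ge Cd\,r_0\big]\lesssim\delta+\E^{k+\Lambda}\,\Clow(1/d).
\]
\end{theorem}

The simplified theorem in \cite[\S1.1]{AH} assumes $\nm A\le\theta$ and, in our notation, $\varepsilon\le\sigma/(2m\theta)$. In that regime $\Lambda<1$ once $m\ge\ell$. The noise then contributes $\sigma\sqrt{(k+\ell)/m}$ to our error bound, in place of $\sigma$. In addition, the covering number no longer multiplies an upper tail probability of $A$ or of $e$.

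\subsection{Examples}

Our first example has i.i.d.\ rows with a second moment and the $\kappa$-\emph{small-ball property} (Definition \ref{d:rows}). The noise is $e=\xi/\sqrt m$, where the $\xi_i$ are i.i.d.\ with law $\nu$. Its size is measured by a \emph{scale} $\sigma$, which every law has (Definition \ref{d:noise}). That definition also introduces \emph{regular} laws, which include the Gaussian, Laplace, logistic, Student and Cauchy laws.

\begin{theorem}[Heavy-tailed rows, simplified]\label{t:rows-simp}
Suppose that (i) and (ii) hold with $k\ge1$, that $\cA$ has $\kappa$-small-ball rows and that $\nu$ has scale $\sigma$. If $\varepsilon>0$, suppose also that $\nu$ is $I$-regular. There are $c,C>0$, depending only on $\kappa$, $\delta$ and (if $\varepsilon>0$) $I$, such that
\begin{equation}\label{rate}
\bbP\Big[\nm{x^*-\hat x}\ge C\Big(\eta+\sigma\sqrt{k/m}+\one_{\varepsilon>c\sigma/\sqrt m}\,\sqrt{\varepsilon\sigma}\Big)\Big]\lesssim\delta,
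\quad\text{whenever } m\ge Ck,\ \varepsilon\le c\sigma.
\end{equation}
\end{theorem}

For Gaussian noise, all three terms in \eqref{rate} are necessary (Theorem \ref{t:lower}). In particular, a mismatch $\varepsilon\gg\sigma/\sqrt m$ can cost $\sqrt{\varepsilon\sigma}$, which may be much larger than $\varepsilon$.

Our second example identifies the noise laws that tolerate mismatch. If $\xi\sim\nu$ has density $f$ and $g\sim\cN(0,1)$ is independent of $\xi$, let
\begin{equation}\label{K}
K(\varepsilon)=\sup_{0\le t\le\varepsilon}\bbE\log\frac{f(\xi)}{f(\xi+tg)}\in[0,\infty].
\end{equation}

\begin{theorem}[Gaussian matrices, simplified]\label{t:gauss-simp}
Let $A$ have i.i.d.\ $\cN(0,1/m)$ entries, let $f$ be bounded with $\bbE\log(1+|\xi|)<\infty$, and fix $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $K(\varepsilon)<\infty$, there is $C=C(\nu,\varepsilon,\delta)$ such that (i), (ii) and $m\ge8(k+\ell)$ imply $\bbP[\nm{x^*-\hat x}\ge C(\eta+1)]\le5\delta$.
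\item[(b)] If $K(\varepsilon)=\infty$, then for every $r>0$ and all large $m$ there are $n$, $\cR$ and $\cP$ satisfying (i) and (ii) with $\eta=k=0$ for which $\bbP[\nm{x^*-\hat x}\ge r]\ge1-2\delta$.
\end{enumerate}
\end{theorem}

Case (a) includes $f(w)\propto w^2\E^{-w^2}$, which has no finite density shift bound. Case (b) includes uniform noise, and also the smooth, positive, log-concave density $f(w)\propto\exp(-\E^{w^4})$.

We can also compute the error exactly. Suppose that both $A$ and $e$ are Gaussian, and that $\cR$ puts mass at least $1-\delta$ on $\E^{o(m)}$ points. By Theorem \ref{t:exact}, the worst-case error as $m\to\infty$ is the solution $r_*$ of
\begin{equation}\label{rstar}
\log\Big(1+\frac{r_*^2}{\sigma^2}\Big)-\frac{r_*^2}{r_*^2+\sigma^2}=\frac{\varepsilon^2}{\sigma^2}.
\end{equation}
Here $r_*\sim2^{1/4}\sqrt{\varepsilon\sigma}$ as $\varepsilon/\sigma\to0$, and $r_*\sim\sigma\exp(\frac12+\frac{\varepsilon^2}{2\sigma^2})$ as $\varepsilon/\sigma\to\infty$.

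\subsection{Significance}

\noindent\textbf{1.} Theorem \ref{t:main} concerns the same estimator and the same priors as the main theorem of \cite{AH}. It implies that theorem with a smaller radius and a smaller failure probability (Corollary \ref{c:AH}). For priors with one dominant atom, it has a converse for every $\cA$ and every noise density (Theorem \ref{t:converse}).

\smallskip\noindent\textbf{2.} The error bound $\eta+\sigma$ is replaced by \eqref{rate}, which is optimal for Gaussian noise. As far as we know, this is new even in the Gaussian setting of \cite{JKDP}.

\smallskip\noindent\textbf{3.} A number of measurements linear in $k$ suffices for heavy-tailed rows and heavy-tailed noise. For Student noise, the bound of \cite{AH} needs $m$ to be exponential in $k$.

\smallskip\noindent\textbf{4.} The density shift question has a two-part answer. For the true posterior and Gaussian matrices, the right condition is $K(\varepsilon)<\infty$. If the likelihood may be changed, no condition on the i.i.d.\ noise law is needed, and $\sqrt{\varepsilon\sigma}$ improves to $\varepsilon$ (Theorem \ref{t:gibbs}).

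\subsection{Related work}

The closest works are \cite{JKDP}, which introduced approximate covering numbers, and \cite{AH}. We use their framework, and their strategy of coupling the priors and then changing measure. Jalal et al.\ \cite{JADPDT} allow a weaker notion of mismatch in the Gaussian setting. They also show that sampling with the exact prior is within a factor two of any estimator, and we reuse that argument when the mismatch is very small. More recently, Rowbottom, Huang, Sch\"onlieb and Adcock \cite{RHSA} treated Hilbert spaces and optimized sensor placement with Gaussian noise. Their error bound is again a multiple of $\eta+\sigma$. Ma, Wu and Liu \cite{MWL} study one-bit Gaussian measurements, using a near--far test and a R\'enyi change of measure. Error bounds that decay with $m$ are known for point estimators; see, e.g., \cite{PSSY}.

The use of tests to control posteriors is classical \cite{Schwartz,GGV}. Our change of measure is a finite-sample relative of Kleijn's remote contiguity \cite{Kleijn}, and the union bound over centres resembles threshold decoding \cite{PPV}. That a diffuse part of the prior can capture the posterior is the mechanism behind known inconsistency examples \cite{BSW}. Our lower bounds quantify this effect under Wasserstein mismatch, and one of them uses the Le Cam--Kraft duality \cite{Kraft}. The fourth-root rate is familiar from honest confidence sets \cite{Li,NvdG}. It is also known that tempered posteriors need only prior mass near the truth \cite{Zhang,BPY}. Theorem \ref{t:gibbs} applies that argument to our loss function, which is a deconvolution kernel in the sense of \cite{SC}. A related bounded loss is analysed for mixtures of stable noise in \cite{FY}. The small-ball condition is taken from Mendelson \cite{Mendelson}.

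\section{Preliminaries}

\subsection{Notation}

We write $\nm\cdot$ for the Euclidean norm, $B_r(x)$ for the closed ball, $\Dir_x$ for the point mass at $x$ and $W_p$ for the Wasserstein distance with Euclidean cost. The symbol $\lesssim$ hides a universal constant. A supremum of nonnegative numbers over an empty set is zero. We call $\cA$ isotropic if $\bbE A^\top A=I$.

The posterior $\cP(\cdot\,|\,y,A)$ is any regular conditional distribution of $z$ given $(Az+e,A)$, where $(z,A,e)\sim\cP\otimes\cA\otimes\cE$. No density is needed to define it, and our results hold for every version. Probabilities involving $\hat x$ are over $x^*$, $A$, $e$ and $\hat x$ jointly.

\subsection{Approximate covering numbers}\label{ss:cov}

\begin{definition}[Approximate covering number \cite{JKDP,AH}]
For a distribution $\mu$ on $\bbR^n$, $\Cov_{\eta,\delta}(\mu)$ is the least size of a set $X\subseteq\supp(\mu)$ with $\mu(\bigcup_{c\in X}B_\eta(c))\ge1-\delta$.
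\end{definition}

Condition (ii) says that $\Cov_{\eta,\delta}(\mu)\le\E^k$ for $\mu=\cR$ or $\mu=\cP$. We fix one such $\mu$ and a minimal set of centres $X$. We put $(\rho_\cR,\rho_\cP)=(\eta,\eta+\varepsilon)$ if the covered distribution is $\cR$, and $(\rho_\cR,\rho_\cP)=(\eta+\varepsilon,\eta)$ if it is $\cP$. We also write
\[
\rho=\eta+\varepsilon,\qquad D_1=\supp(\cR)-\supp(\cP),\qquad D_\cR=\supp(\cR)-X,\qquad D_\cP=\supp(\cP)-X.
\]

\subsection{Bounds for $\cA$ and $\cE$}

A \emph{test} is a Borel function $\varphi:\bbR^{m\times n}\times\bbR^m\to[0,1]$. We think of $\varphi(A,y-Ac)$ as the probability of accepting $c$ as an explanation of the data.

\begin{definition}[Test errors]
For a test $\varphi$, a Borel set $S\subseteq\bbR^m$ and $D\subseteq\bbR^n$, let
\begin{align*}
\Cnear(s;D)&=\sup\big\{\bbE[1-\varphi(A,Au+e)]:u\in D,\ \nm u\le s\big\},\\
\Cfar(r;D)&=\sup\big\{\bbE[\one_S(e)\,\varphi(A,Av+e)]:v\in D,\ \nm v\ge r\big\}.
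\end{align*}
\end{definition}

\begin{definition}[Shift defect]
For $M>0$ and $D\subseteq\bbR^n$, let
\[
\Delta(M;D)=\sup_{u\in D,\ \nm u\le\varepsilon}\ \sup_{\text{tests }\chi}\big\{\bbE\chi(A,Au+e)-M\,\bbE\chi(A,e)\big\},
\]
and $\Delta(M)=\Delta(M;\bbR^n)$. A number $\Lambda\ge0$ is a \emph{shift cost} if $\Delta(\E^\Lambda;D_1)\le2\delta$.
\end{definition}

The inner supremum is a hockey-stick divergence. If $\varepsilon=0$, then $\Lambda=0$ is a shift cost for every $\cE$. If $\cE$ has a density $p_\cE$, the inner supremum equals
\begin{equation}\label{hockey}
\bbE_A\!\int\big(p_\cE(w-Au)-Mp_\cE(w)\big)_+\D w=\bbE\Big(1-M\frac{p_\cE(e+Au)}{p_\cE(e)}\Big)_+\le\bbP\big[p_\cE(e)>Mp_\cE(e+Au)\big].
\end{equation}
So only the typical size of the density ratio matters, not its supremum.

\begin{definition}[I.i.d.\ noise]\label{d:noise}
The noise is \emph{i.i.d.\ with law $\nu$} if $e=\xi/\sqrt m$, where the $\xi_i\sim\nu$ are independent. Let $\hat\nu(t)=\bbE\E^{\mathrm it\xi_1}$. A number $\sigma>0$ is a \emph{scale} of $\nu$ if $|\hat\nu(t)|\ge1/2$ for $|t|\le1/\sigma$. Given a scale $\sigma$ and $I\ge1$, the law $\nu$ is \emph{$I$-regular} if it has a positive density $f$ with
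\[
\int\frac{f(w-h)^2}{f(w)}\D w\le\exp(Ih^2/\sigma^2),\qquad\forall h\in\bbR.
\]
\end{definition}

Every law has a scale, since $\hat\nu$ is continuous, and any number larger than a scale is a scale. A finite nonzero standard deviation is a scale. If $(\log f)''\ge-I/\sigma^2$, then $f(w-h)^2/f(w)\le f(w-2h)\E^{Ih^2/\sigma^2}$, so $\nu$ is $I$-regular. This covers the Gaussian, logistic, Student and Cauchy laws. For the standard Laplace law the integral equals $\frac23\E^{|h|}+\frac13\E^{-2|h|}$, which is at most $\E^{9h^2/8}$ by Hoeffding's lemma.

\section{Main results}

We first state the general bound, which places no restriction on $\cA$ or $\cE$.

\begin{theorem}\label{t:main}
Suppose that (i) and (ii) hold. For all $r,M>0$, every test $\varphi$ and every Borel set $S\subseteq\bbR^m$,
\begin{align*}
\bbP\big[\nm{x^*-\hat x}\ge r+\rho_\cR\big]\le2\delta+\Delta(M;D_1)&+\min\big\{\Cnear(\rho_\cR;D_\cR),\ M\Cnear(\rho_\cP;D_\cP)\big\}\\
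&+M\big[\cE(S^c)+\E^k\,\Cfar(r;D_\cP)\big].
\end{align*}
\end{theorem}

The test and the set $S$ appear only in the analysis. Two features of the bound drive the applications. First, $\Cnear$ can enter without a multiplier, so it need only be of order $\delta$. This is why heavy tails do no harm. Second, $\cE(S^c)$ is not multiplied by $\E^k$. A fluctuation of the noise that is common to all centres is therefore paid for once, which lets the error fall below $\sigma$ at the optimal rate.

To compare with \cite{AH}, we recall the constants used there. For nonzero $x\in D$, the numbers $\Clow(t;D)$ and $\Cupp(t;D)$ bound $\bbP[\nm{Ax}\le t\nm x]$ and $\bbP[\nm{Ax}\ge t\nm x]$. For $x\in D$ with $\nm x\le s$, the number $\Cabs(s,t;D)$ bounds $\bbP[\nm{Ax}>t]$. The number $\Dupp(t)$ bounds $\bbP[\nm e\ge t]$. Finally, $p_\cE(w)\le\Dshift(s,t)\,p_\cE(w')$ whenever $\nm w\le t$ and $\nm{w-w'}\le s$.

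\begin{corollary}\label{c:AH}
Suppose that (i) and (ii) hold and that $\cE$ has a density. For all $d,t,c',\sigma>0$ with $\sigma\ge\varepsilon$,
\begin{align*}
\bbP\big[\nm{x^*-\hat x}\ge(3d^2+1)(\eta+\sigma)\big]\le{}&2\delta+\Cabs(\varepsilon,t\varepsilon;D_1)+\Dupp(c'\sigma)\\
&+\Dshift(t\varepsilon,c'\sigma)\big[\E^k\Clow(1/d;D_\cP)+\Cupp(d;D_\cP)+2\Dupp(d\sigma)\big].
\end{align*}
\end{corollary}

\begin{remark}[Relation to the earlier theorem]
With $c=8d^2$, the main theorem of \cite[\S3]{AH} is this inequality with the larger radius $(8d^2+2)(\eta+\sigma)$, with all three terms in the bracket multiplied by $2\E^k$, and with a set $D_2\supseteq D_\cP$. Its set $D_1$ has the same elements of norm at most $\varepsilon$ as ours. Hence Corollary \ref{c:AH} implies it.
\end{remark}

For i.i.d.\ noise, a better test gives much more. We treat two cases together.
\begin{itemize}
\item[(G)] $\nu=\cN(0,\sigma^2)$, $\tau=\sigma$ and $\nm w_*=\nm w$.
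\item[(A)] $\nu$ is arbitrary, $\tau$ is any scale of $\nu$ and $\nm w_*^2=\sum_{i}\min\{w_i^2,\tau^2/m\}$.
\end{itemize}

\begin{theorem}\label{t:iid}
Suppose that (i) and (ii) hold, that $\cA$ is arbitrary, and that the noise is i.i.d.\ as in (G) or (A). Let $\Lambda$ be a shift cost and $\lambda=\Lambda+\ell$. Let $B\ge0$ satisfy $\bbP[\nm{Au}_*>B]\le\delta$ whenever $\nm u\le\rho$. Set
\begin{equation}\label{omega}
\omega=112\,(B+\tau\zeta),\qquad\zeta=\sqrt{\frac{k+\lambda}{m}}+\one_{\Lambda>1}\Big(\frac\lambda m\Big)^{1/4}.
\end{equation}
Then, for every $r>0$,
\[
\bbP\big[\nm{x^*-\hat x}\ge2r+\rho\big]\le31\delta+2\E^{k+\Lambda}\beta,\qquad\text{where }\beta=\sup_{v\in D_\cP,\ \nm v\ge r}\bbP\big[\nm{Av}_*\le\omega\big].
\]
\end{theorem}

\subsection{Example: Heavy-tailed rows with arbitrary i.i.d.\ noise}

\begin{definition}[Small-ball rows]\label{d:rows}
Let $0<\kappa\le1$. We say that $\cA$ has \emph{$\kappa$-small-ball rows} if the rows of $\sqrt m\,A$ are i.i.d.\ copies of a vector $a$ with
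\[
\bbE\langle a,v\rangle^2\le\nm v^2\quad\text{and}\quad\bbP\big[|\langle a,v\rangle|\ge\kappa\nm v\big]\ge\kappa,\qquad\forall v\in\bbR^n.
\]
\end{definition}

By the Paley--Zygmund inequality, this includes i.i.d.\ centred entries with unit variance and finite fourth moment. The definition itself asks for only two moments.

\begin{theorem}\label{t:rows}
Suppose that (i) and (ii) hold, that $\cA$ has $\kappa$-small-ball rows, and that the noise is i.i.d.\ with any law of scale $\sigma$. Let $\Lambda$ be a shift cost. There is $C=C(\kappa)$ such that, if $m\ge C(k+\Lambda+\ell)$, then
\[
\bbP\bigg[\nm{x^*-\hat x}\ge C\bigg(\eta+\varepsilon+\sigma\sqrt{\frac{k+\ell}{m}}+\one_{\Lambda>1}\,\sigma\Big(\frac{\Lambda+\ell}{m}\Big)^{1/4}\bigg)\bigg]\le33\delta.
\]
\end{theorem}

When $\cR=\cP$ we take $\varepsilon=\Lambda=0$, and the noise may be discrete or have no moments. For regular laws and fixed $\delta$, there is a shift cost of order $m\varepsilon^2/\sigma^2$ (Lemma \ref{l:cost}). The last term is then $\sqrt{\varepsilon\sigma}$.

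The shift cost disappears if the negative log-likelihood is replaced by the bounded loss
\begin{equation}\label{loss}
L(w)=\frac1{224}\sum_{i=1}^m\int_0^1\Big(1-\operatorname{Re}\frac{\exp(\mathrm it\sqrt m\,w_i/\tau)}{\hat\nu(t/\tau)}\Big)\D t.
\end{equation}

\begin{theorem}[A modified likelihood]\label{t:gibbs}
Suppose that (i) and (ii) hold, that $\cA$ has $\kappa$-small-ball rows, and that the noise is i.i.d.\ with any law of scale $\sigma$. There are $C,C'$ depending only on $\kappa$ with the following property. Let $\tau=\sigma+C\rho$, and draw $\check x$ from the distribution proportional to $\E^{-L(y-Ax)}\D\cP(x)$. If $m\ge C(k+\ell)$, then
\[
\bbP\Big[\nm{x^*-\check x}\ge C'\Big(\eta+\varepsilon+\sigma\sqrt{(k+\ell)/m}\Big)\Big]\le5\delta.
\]
\end{theorem}

No relation between $\varepsilon$ and $\sigma$ is required here.

\subsection{Example: Gaussian matrices with an arbitrary noise density}

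Theorem \ref{t:rows} needs $\Lambda/m$ to be small. For Gaussian matrices it is enough that this ratio is bounded. The next result contains Theorem \ref{t:gauss-simp}(a).

\begin{theorem}\label{t:gauss}
Suppose that (i) and (ii) hold and that $A$ has i.i.d.\ $\cN(0,1/m)$ entries. Let the noise be i.i.d.\ with a density for which $K=K(\varepsilon)<\infty$, and choose $b_0>0$ with $\nu([-b_0,b_0])\ge7/8$. If $m\ge8(k+\ell)$, then
\[
\bbP\big[\nm{x^*-\hat x}\ge C(\eta+\varepsilon+b_0)\big]\le5\delta,\qquad C=13\exp\big(1+2(K+1)/\delta\big).
\]
\end{theorem}

\section{Lower bounds and exact thresholds}

We now examine how sharp these results are.

\subsection{General distributions}

Let $p^*(r)$ be the supremum of $\bbP[\nm{x^*-\hat x}\ge r]$ over all pairs with $W_\infty(\cR,\cP)\le\varepsilon$ and $\Cov_{0,\delta}(\cR)=1$. Define
\[
\Gamma_r(M)=\inf_{\varphi}\Big\{\bbE[1-\varphi(A,e)]+M\sup_{\nm v\ge r}\bbE\varphi(A,Av+e)\Big\}.
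\]

\begin{theorem}[A converse to Theorem \ref{t:main}]\label{t:converse}
Let $\cA$ be arbitrary, let $\cE$ have a density and let $r>\varepsilon$. For every $M>0$,
\[
(1-\delta)\big[\Delta(M)+\Gamma_r(\delta M)-1\big]\le p^*(r)\le2\delta+\Delta(M)+\Gamma_r(M).
\]
\end{theorem}

Both functions take values in $[0,1]$, with $\Delta$ nonincreasing and $\Gamma_r$ nondecreasing. If both are small at some $M$, posterior sampling succeeds for all these priors. If $\Delta(M)$ and $\Gamma_r(\delta M)$ are both close to one, it fails for some of them. So the shift defect is not an artefact of the proof.

\subsection{Gaussian noise}

\begin{theorem}[Necessity of each term in \eqref{rate}]\label{t:lower}
Let $\cE=\cN(0,\frac{\sigma^2}mI)$, $n\ge2m$, $k\in\{1,\dots,n\}$ and $\eta,\varepsilon\ge0$. Suppose that $\cA$ is isotropic, that $\bbE\nm{AA^\top}_F^2\le2n^2/m$, and that $\bbP[\nm{Az_0}\ge1/2]\ge1/2$ for some unit vector $z_0$. Then there are $\cR,\cP$ with $W_\infty(\cR,\cP)\le\varepsilon$, both with $\Cov_{\eta,\delta}\le\E^k$, such that
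\[
\bbP\Big[\nm{x^*-\hat x}\ge\tfrac18\max\Big\{\eta,\ \sigma\sqrt{k/m},\ \one_{\varepsilon\ge12\sigma\sqrt{\ell/m}}\,\sqrt{\varepsilon\sigma}\Big\}\Big]\ge\frac1{50}.
\]
\end{theorem}

Gaussian matrices satisfy the hypotheses, since $\bbE\nm{AA^\top}_F^2=n(n+m+1)/m$ and the median of $\chi^2_m$ exceeds $m/4$. So do $m$ distinct, uniformly chosen rows of an orthogonal matrix $U$, scaled by $\sqrt{n/m}$. In that case $AA^\top=(n/m)I$, and we take $z_0=U^\top(1,\dots,1)^\top/\sqrt n$.

For Gaussian matrices and noise and small fixed $\delta$, Theorems \ref{t:rows-simp} and \ref{t:lower} thus determine the worst-case error up to constants when $n\ge2m\ge2Ck$ and $\varepsilon\le c\sigma$. The only exception is the window $c\le\varepsilon\sqrt m/\sigma\le12\sqrt\ell$, in which the third term switches on.

\subsection{Gaussian matrices}

In this subsection $A$ has i.i.d.\ $\cN(0,1/m)$ entries and the noise is i.i.d.\ with density $f$. Let $f_s$ be the density of $\xi+sg$, in the notation of \eqref{K}, and put
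\[
J(r)=\inf_{s\ge r}\bbE\log\frac{f(\xi)}{f_s(\xi)},\qquad p_m^*(r)=\sup_n p^*(r).
\]

\begin{theorem}[Exact threshold]\label{t:exact}
Let $r>\varepsilon$.
\begin{enumerate}
\item[(a)] If $J(r)<K(\varepsilon)$, then $\liminf_{m\to\infty}p_m^*(r)\ge1-\delta$.
\item[(b)] If $J(r)>K(\varepsilon)$ and $\nu$ is regular, then $\limsup_{m\to\infty}p^*_m(r)\le2\delta$. This remains true if the condition $\Cov_{0,\delta}(\cR)=1$ is relaxed to $\Cov_{0,\delta}(\cR)\le\E^k$ with $k=o(m)$.
\item[(c)] If $f$ is bounded and $\bbE\log(1+|\xi|)<\infty$, then $J(r)<\infty$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) give Theorem \ref{t:gauss-simp}(b). For $\nu=\cN(0,\sigma^2)$, the two sides of \eqref{rstar} are $2J(r_*)$ and $2K(\varepsilon)$, and $J$ is strictly increasing. So $r_*$ is the exact threshold. Part (b) is deduced from Theorem \ref{t:main}, which therefore loses nothing in this regime, not even a constant factor.

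\begin{remark}[Singular noise]
Suppose that $\nu(Z)>0$ for a Lebesgue null set $Z$. Take $\cR=\Dir_0$ and $\cP=\Dir_z$ with $z\ne0$. The event that some $\sqrt m\,y_i$ lies in $Z$ has true probability tending to one. It has probability zero when the signal is drawn from $\cP$. The posterior can be redefined arbitrarily on this event, so no guarantee valid for all versions is possible.
\end{remark}

\section{Limitations and future work}

Several questions remain. First, Theorem \ref{t:converse} concerns priors with one dominant atom, and Theorem \ref{t:exact} requires $\eta=0$ and $k=o(m)$. When $\eta>0$ or $k$ is proportional to $m$, we know the worst-case error only up to constants, and only for Gaussian noise.

Second, the lower bounds are worst-case statements. The priors in Theorem \ref{t:exact}(a) may need $n$ much larger than $m$, although $n=2m$ suffices in Theorem \ref{t:lower}. It would be useful to know which learned priors avoid the term $\sqrt{\varepsilon\sigma}$.

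Third, we have not optimized the numerical constants, nor the dependence on $\delta$ in Theorems \ref{t:rows-simp} and \ref{t:gauss}. The sampler in Theorem \ref{t:gibbs} needs an upper bound for $\eta+\varepsilon$.

Finally, a lower concentration bound for $\cA$ is still required, so the dependence on coherence found in \cite{AH} for subsampled transforms is unchanged. We also do not consider the computational cost of sampling.

\appendix

\section{Two-component priors and the proofs of Theorems \ref{t:converse}--\ref{t:exact}}

The lower bounds involving mismatch all use the pair
\begin{equation}\label{pair}
\cR=(1-\delta)\Dir_0+\delta\cQ,\qquad\cP=(1-\delta)\Dir_z+\delta\cQ,\qquad\nm z\le\varepsilon,
\end{equation}
for a suitable distribution $\cQ$. It satisfies $W_\infty(\cR,\cP)\le\varepsilon$ and $\Cov_{0,\delta}(\cR)=\Cov_{0,\delta}(\cP)=1$. Let $q_A(w)=\int p_\cE(w-Av)\D\cQ(v)$. If $x^*=0$, then $y=e$, and by Bayes' formula the posterior weight of the component $\cQ$ is
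\begin{equation}\label{weight}
\pi=\frac{\delta q_A(e)}{(1-\delta)p_\cE(e-Az)+\delta q_A(e)}\qquad\text{almost surely on }\{q_A(e)>0\}.
\end{equation}
This holds for every version. Indeed, where $q_A>0$, the law of the data under the prior $\cP$ has a positive density with respect to $\cA\otimes\mathrm{Leb}$, and the law of $(A,e)$ is absolutely continuous with respect to that measure.

\begin{lemma}\label{l:two}
Let $\cE$ have a density, let $r>\varepsilon$, and let $\cQ$ be supported in $\{\nm v\ge r\}$. For the pair \eqref{pair} and every $M>0$,
\begin{equation}\label{two}
\bbP[\nm{x^*-\hat x}\ge r]\ge(1-\delta)\bigg[\bbE\Big(1-M\frac{p_\cE(e-Az)}{p_\cE(e)}\Big)_++\bbE\min\Big\{1,\delta M\frac{q_A(e)}{p_\cE(e)}\Big\}-1\bigg].
\end{equation}
\end{lemma}

\begin{proof}
Condition on $x^*=0$ and on $(A,e)$. Let $a=Mp_\cE(e-Az)/p_\cE(e)$ and $b=\min\{1,\delta Mq_A(e)/p_\cE(e)\}$. If $b>0$, the conditional failure probability is $\pi\ge b/(a+b)$. Since $(b-a)(b+a)\le b^2\le b$, this is at least $(b-a)_+$. The same lower bound is trivial if $b=0$. Finally, $(b-a)_+\ge(1-a)_++b-1$. Taking expectations gives the result.
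\end{proof}

\begin{proof}[Proof of Theorem \ref{t:converse}]
The upper bound is Theorem \ref{t:main} with $k=\rho_\cR=0$ and $S=\bbR^m$.

For the lower bound, we optimize \eqref{two} over $z$ and over finitely supported $\cQ$. By \eqref{hockey}, the supremum of the first expectation is $\Delta(M)$. The second expectation equals
\[
\bbE_A\int\min\{p_\cE,\delta Mq_A\}=\min_\varphi\Big\{\bbE[1-\varphi(A,e)]+\delta M\int\bbE\varphi(A,Av+e)\D\cQ(v)\Big\}.
\]
The tests form a weak-$*$ compact convex subset of $L^\infty(\cA\otimes\mathrm{Leb})$. The expression in braces is affine in each of $\varphi$ and $\cQ$, and is weak-$*$ continuous in $\varphi$. Under these conditions Fan's minimax theorem \cite{Fan} allows $\sup_\cQ$ and $\min_\varphi$ to be exchanged. Hence the supremum of the second expectation is $\Gamma_r(\delta M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
It suffices to treat each term of the maximum separately. Let $\Pi$ be the orthogonal projection onto $\ker A$, which has dimension at least $n/2$. We use twice that a random variable $Y\in[0,1]$ with $\bbE Y\ge1/4$ satisfies $\bbP[Y\ge1/16]\ge3/16$.

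\emph{1. The term $\eta$.} Let $\cR=\cP$ be uniform on $B_\eta(0)$. Then $\bbE\nm{\Pi x^*}^2\ge\eta^2(n/2)/(n+2)\ge\eta^2/4$, so $\nm{\Pi x^*}\ge\eta/4$ with probability at least $3/16$. The reflection $x\mapsto x-2\Pi x$ preserves the prior, $Ax$ and $\nm{\Pi x}$. At least one of $x^*$ and its reflection lies at distance at least $\nm{\Pi x^*}$ from $\hat x$. By symmetry, $\nm{x^*-\hat x}\ge\eta/4$ with probability at least $3/32$.

\emph{2. The term $\sigma\sqrt{k/m}$.} This is Assouad's argument. Let $h=\sigma/(2\sqrt m)$, and let $\cR=\cP$ be uniform on $\{\pm h\}^k\times\{0\}^{n-k}$. Write $A_j$ for the $j$th column of $A$. By Pinsker's inequality, flipping the $j$th sign changes the law of $(A,y)$ by at most $h\sqrt m\,\bbE\nm{A_j}/\sigma\le1/2$ in total variation. Hence $\bbP[\hat x_jx^*_j\le0]\ge1/4$ for each $j\le k$. With probability at least $3/16$, this event occurs for at least $k/16$ indices. In that case $\nm{x^*-\hat x}\ge h\sqrt k/4=\frac18\sigma\sqrt{k/m}$.

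\emph{3. The term $\sqrt{\varepsilon\sigma}$.} Suppose that $t=m\varepsilon^2/\sigma^2\ge144\ell$. Use \eqref{pair} with $z=\varepsilon z_0$ and $\cQ=\cN(0,s^2I/n)$, where $s^2=\varepsilon\sigma/8$. Condition on $x^*=0$. With probability at least $1/4$ we have $\nm{Az}\ge\varepsilon/2$ and $\langle e,Az\rangle\le0$, and therefore
\begin{equation}\label{ev1}
\log\frac{p_\cE(e)}{p_\cE(e-Az)}=\frac m{2\sigma^2}\big(\nm{Az}^2-2\langle e,Az\rangle\big)\ge\frac t8.
\end{equation}
Next, $q_A$ is the density of $\cN(0,\frac{\sigma^2}mI+\frac{s^2}nAA^\top)$. Let $\mu_i$ be the eigenvalues of $\frac{ms^2}{n\sigma^2}AA^\top$. Then
\[
\bbE\log\frac{p_\cE(e)}{q_A(e)}=\frac12\,\bbE\sum_i\Big(\log(1+\mu_i)-\frac{\mu_i}{1+\mu_i}\Big)\le\frac14\,\bbE\sum_i\mu_i^2\le\frac{ms^4}{2\sigma^4}=\frac t{128}.
\]
The negative part of this log-ratio has mean at most $\bbE[q_A(e)/p_\cE(e)]=1$. By Markov's inequality for the positive part, $\log(p_\cE(e)/q_A(e))\le t/16+8$ with probability at least $7/8$.

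This bound and \eqref{ev1} hold together with probability at least $1/8$. On that event, \eqref{weight} and $\ell>1$ give
\[
\log\frac\pi{1-\pi}\ge-\ell+\frac t{16}-8\ge0,
\]
so $\pi\ge1/2$. Under $\cQ$, the vector $\Pi x$ is independent of the data given $A$. So if $\hat x$ comes from this component, then $\Pi\hat x\sim\cN(0,s^2\Pi/n)$. The median of $\chi^2_j$ exceeds $j/4$, and hence $\nm{\hat x}^2\ge s^2/8=\varepsilon\sigma/64$ with conditional probability at least $1/2$. The total probability is at least $\frac34\cdot\frac18\cdot\frac12\cdot\frac12>\frac1{50}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
We use the variables $Z_i(t)$ and the sets $T_b$ from Lemma \ref{l:gaussmat}.

(a) Choose $s\ge r$, $t\le\varepsilon$ and $\alpha\in\bbR$ with $\bbE\log(f(\xi)/f_s(\xi))<\alpha<\bbE Z_1(t)$. Let $v_1,\dots,v_n$ be the standard basis. Apply Lemma \ref{l:two} with $M=\E^{\alpha m}$, $z=tv_1$ and $\cQ$ uniform on $\{sv_1,\dots,sv_n\}$.

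The first expectation in \eqref{two} is $\bbE(1-\exp(\alpha m-\sum_iZ_i(t)))_+$. It does not depend on $n$, and it tends to one by the law of large numbers. This includes the case $\bbE Z_1(t)=\infty$, because the negative part of $Z_1(t)$ is integrable.

For the second expectation, fix $m$. Given $\xi$, the law of large numbers over the columns of $A$ gives
\[
\frac{q_A(e)}{p_\cE(e)}=\frac1n\sum_{j=1}^n\prod_{i=1}^m\frac{f(\xi_i-s\sqrt m\,A_{ij})}{f(\xi_i)}\longrightarrow\prod_{i=1}^m\frac{f_s(\xi_i)}{f(\xi_i)}\qquad(n\to\infty).
\]
So this expectation converges to $\bbE\min\{1,\delta\E^{\alpha m}\prod_if_s(\xi_i)/f(\xi_i)\}$. By the choice of $\alpha$, that limit tends to one as $m\to\infty$.

(b) Write $K=K(\varepsilon)$. Choose $\gamma>0$ with $\alpha=K+3\gamma<J(r)$, and let $M=\E^{(K+\gamma)m}$.

We first show that $\Delta(M)\to0$. Let $t\le\varepsilon$ and $V=I\varepsilon^2g_1^2/\sigma^2$. Regularity gives $\bbE\E^{Z_1(t)-V}\le1$, and we also have $\bbE\E^{-Z_1(t)}\le1$. Since $x_+^2\le2\E^x$, it follows that $\bbE Z_1(t)^2\le2\bbE V^2+6$. By Chebyshev's inequality and Lemma \ref{l:gaussmat}(a), $\Delta(M)\to0$ uniformly in $n$.

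Next, choose $b>0$ with $\nu([-b,b])\ge7/8$. Let $s_j=r\E^{\gamma j}$, and fix $j_0$ with $s_{j_0}\ge4b\E^{2\alpha}$. Let $\varphi$ be the indicator of the set of $w\in T_b$ such that
\[
\prod_if_{s_j}(\sqrt m\,w_i)\le\E^{-\alpha m}\prod_if(\sqrt m\,w_i),\qquad j=0,\dots,j_0.
\]
By Lemma \ref{l:gaussmat}(b) and the law of large numbers, $\bbE\varphi(A,e)\to1$.

Now let $s=\nm v\ge r$. The coordinates of $\sqrt m(Av+e)$ are i.i.d.\ with density $f_s$. If $s\le s_{j_0}$, pick $j\le j_0$ with $s\le s_j\le\E^\gamma s$. Comparing Gaussian densities gives $f_s\le\E^\gamma f_{s_j}$, and so $\bbE\varphi(A,Av+e)\le\E^{(\gamma-\alpha)m}$. If $s>s_{j_0}$, Lemma \ref{l:gaussmat}(b) gives the bound $\E^{-\alpha m}$. With $S=\bbR^m$ we obtain $M\E^k\Cfar(r;\bbR^n)\le\E^{k-\gamma m}\to0$. Theorem \ref{t:main} with $\rho_\cR=0$ gives the claim.

(c) Let $\nu_j=\nu([j,j+1))$. There is $c=c(r)>0$ with $f_r\ge c\nu_j$ on $[j,j+1)$. Hence $J(r)\le\log(\nm f_\infty/c)+\sum_j\nu_j\log(1/\nu_j)$. The sum is finite by Gibbs' inequality, applied with weights proportional to $(1+|j|)^{-2}$.
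\end{proof}

\section{Concentration inequalities and the proofs of Theorems \ref{t:rows}, \ref{t:gibbs} and \ref{t:gauss}}

\subsection{A loss function for i.i.d.\ noise}

Let $\Psi(h)=m\nm h_*^2/\tau^2$ and $c_1=1/56^2$. In case (A), let $L$ be given by \eqref{loss}. In case (G), let $L(w)=\frac m4(\nm w^2/\sigma^2-1)$.

\begin{lemma}\label{l:loss}
In both cases, for all $h\in\bbR^m$ and $\lambda>0$,
\begin{gather}
\bbE\,\E^{L(e+h)-L(e)}\le\E^{\Psi(h)},\qquad\bbE\,\E^{L(e)-L(e+h)}\le\E^{-c_1\Psi(h)},\label{mgf}\\
\bbP\big[\pm L(e)>\sqrt{m\lambda}+\lambda\big]\le\E^{-\lambda}.\label{fluct}
\end{gather}
\end{lemma}

\begin{proof}
In case (G), $L(e+h)-L(e)$ is Gaussian with mean and variance both equal to $\Psi(h)/4$. The expectations in \eqref{mgf} are therefore $\E^{3\Psi(h)/8}$ and $\E^{-\Psi(h)/8}$. By \cite[Lem.~1]{LM}, each of the events $\chi_m^2-m\ge2\sqrt{m\lambda}+2\lambda$ and $m-\chi^2_m\ge2\sqrt{m\lambda}$ has probability at most $\E^{-\lambda}$. This gives \eqref{fluct}.

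In case (A), rescale so that $\tau=1$. Then $L(w)=\gamma\sum_i\phi(\sqrt m\,w_i)$, where $\gamma=1/224$ and
\[
\phi(x)=\int_0^1\Big(1-\operatorname{Re}\frac{\E^{\mathrm itx}}{\hat\nu(t)}\Big)\D t.
\]
Since $|\hat\nu|\ge1/2$ on $[0,1]$, the function $\phi$ is $1$-Lipschitz and takes values in $[-1,3]$. By Fubini's theorem,
\[
\bbE\phi(\xi_1+u)=\int_0^1(1-\cos tu)\D t=1-\frac{\sin u}u,
\]
whatever the law $\nu$. In particular $\bbE\phi(\xi_1)=0$, and Hoeffding's inequality gives \eqref{fluct}.

Let $\psi=\min\{u^2,1\}$ and $Y=\phi(\xi_1+u)-\phi(\xi_1)$. Then $|Y|\le\min\{|u|,4\}$, so $Y^2\le16\psi$. Also $\psi/7\le\bbE Y\le2\psi$. For the lower bound, use $1-\sin u/u\ge u^2/6-u^4/120$ when $|u|\le1$, and $\sin u/u\le\sin1$ otherwise. Since $\E^x\le1+x+x^2$ for $|x|\le1$,
\[
\bbE\E^{\gamma Y}\le1+(2\gamma+16\gamma^2)\psi\le\E^\psi,\qquad\bbE\E^{-\gamma Y}\le1-(\gamma/7-16\gamma^2)\psi=1-c_1\psi.
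\]
Taking $u=\sqrt m\,h_i$ and multiplying over $i$ gives \eqref{mgf}.
\end{proof}

\subsection{Shift costs}

\begin{lemma}\label{l:cost}
Suppose that (v) holds, and let $s=\theta\varepsilon\sqrt m/\sigma$.
\begin{enumerate}
\item[(a)] If $\nu=\cN(0,\sigma^2)$, then $\Lambda=s^2/2+s\sqrt{2\ell}$ is a shift cost.
\item[(b)] If $\nu$ is $I$-regular, then $\Lambda=\log(1+(\E^{Is^2}-1)/\delta)$ is a shift cost. It satisfies $\Lambda\le Is^2+\ell$, and $\Lambda\le1$ if $Is^2\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\varepsilon>0$. Let $\nm u\le\varepsilon$ and $M=\E^\Lambda$. The event $\nm{Au}>\theta\varepsilon$ contributes at most $\delta$ to \eqref{hockey}. Fix $A$ outside this event and put $h=Au$.

In (a), $\log(p_\cE(e)/p_\cE(e+h))\sim\cN(s_1^2/2,s_1^2)$ for some $s_1\le s$. It exceeds $\Lambda$ with probability at most $\delta$.

In (b), the ratio $Y=p_\cE(e-h)/p_\cE(e)$ has mean one and second moment at most $\E^{Is^2}$. The integral in \eqref{hockey} is
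\[
\bbE(Y-M)_+\le\frac{\bbE(Y-1)^2}{M-1}\le\delta.
\]
The two bounds on $\Lambda$ follow from $\delta\le1$ and $(\E^\delta-1)/\delta\le\E-1$.
\end{proof}

\subsection{Bounds for small-ball rows and Gaussian matrices}

\begin{lemma}\label{l:rows}
Let $\cA$ have $\kappa$-small-ball rows, and consider case (A). For $u\in\bbR^n$, $0\le t\le1$, $0<r\le\tau$ and $\nm v\ge r$,
\[
\bbE\,\E^{\Psi(Au)}\le\exp\big(2m\nm u^2/\tau^2\big),\qquad\bbE\,\E^{-t\Psi(Av)}\le\exp\big(-t\kappa^3mr^2/(2\tau^2)\big).
\]
\end{lemma}

\begin{proof}
For any $x$, $\Psi(Ax)$ is a sum of $m$ independent copies of $Y_x=\min\{\langle a,x\rangle^2/\tau^2,1\}$. We have $\bbE Y_u\le\nm u^2/\tau^2$ and $\bbE Y_v\ge\kappa^3r^2/\tau^2$. Now use $\E^x\le1+2x$ and $\E^{-x}\le1-x/2$ on $[0,1]$.
\end{proof}

\begin{lemma}\label{l:gaussmat}
Let $A$ have i.i.d.\ $\cN(0,1/m)$ entries, and let the noise be i.i.d.\ with density $f$.
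\begin{enumerate}
\item[(a)] Let $Z_i(t)=\log(f(\xi_i)/f(\xi_i+tg_i))$, with independent $g_i\sim\cN(0,1)$. Then $\bbE\E^{-Z_i(t)}\le1$, and for $\Lambda>0$,
\[
\Delta(\E^\Lambda)\le\sup_{t\le\varepsilon}\bbP\Big[\sum_{i=1}^mZ_i(t)>\Lambda\Big]\le\frac{mK(\varepsilon)+1}{\Lambda}.
\]
\item[(b)] Let $T_b$ be the set of $w\in\bbR^m$ with $\sqrt m\,|w_i|\le b$ for at least $m/2$ indices. If $\nu([-b_0,b_0])\ge7/8$ and $b\ge b_0+3\nm u$, then $\bbP[Au+e\notin T_b]\le\E^{-m/8}$. If $\nm v\ge b$, then $\bbP[Av+e\in T_b]\le(4b/\nm v)^{m/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\sqrt m\,Au$ has i.i.d.\ $\cN(0,\nm u^2)$ entries.

(a) We have $\bbE\E^{-Z_i(t)}\le\bbE\int f(w+tg_i)\D w=1$. The first inequality in the display is \eqref{hockey}. Since $\bbE\exp(-\sum_iZ_i(t))\le1$, the negative part of the sum has mean at most one. Markov's inequality for the positive part gives the second inequality.

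(b) Each coordinate of $\sqrt m(Au+e)$ lies in $[-b,b]$ with probability at least $1-\frac18-\frac19>\frac34$. Hoeffding's inequality gives the first claim. Each coordinate of $\sqrt m(Av+e)$ lies there with probability at most $2b/(\sqrt{2\pi}\nm v)\le b/\nm v$. A union bound over at most $2^m$ index sets gives the second.
\end{proof}

\subsection{Proofs of Theorems \ref{t:rows}, \ref{t:rows-simp}, \ref{t:gibbs} and \ref{t:gauss}}

\begin{proof}[Proof of Theorem \ref{t:rows}]
Let $C_2=448\kappa^{-3/2}$ and $\tau=\sigma+2C_2\rho$. We apply case (A) of Theorem \ref{t:iid}. By Lemma \ref{l:rows} and Markov's inequality, we may take $B=2\rho+\tau\sqrt{\ell/m}$. Set $r=2\kappa^{-3/2}\omega$, so that $r\le C_2(\rho+\tau\zeta)$. If $C$ is large, the condition on $m$ gives $\zeta\le1/(2C_2)$. Then
\[
r\le\tau\qquad\text{and}\qquad r\le2C_2\rho+C_2\sigma\zeta.
\]
By Markov's inequality and Lemma \ref{l:rows} with $t=1$,
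\[
\beta\le\exp\big(m(\omega^2-\kappa^3r^2/2)/\tau^2\big)=\exp(-m\omega^2/\tau^2)\le\E^{-k-\lambda}.
\]
Hence $\bbP[\nm{x^*-\hat x}\ge2r+\rho]\le33\delta$. Finally, $\zeta\lesssim\sqrt{(k+\ell)/m}+\one_{\Lambda>1}(\lambda/m)^{1/4}$, because $\ell>1$ and $\lambda\le m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rows-simp}]
If $\varepsilon=0$, apply Theorem \ref{t:rows} with $\Lambda=0$. Otherwise, use Lemma \ref{l:cost}(b) with $\theta=\delta^{-1/2}$. Then $\Lambda\le Ic^2m/\delta+\ell$, so the condition on $m$ in Theorem \ref{t:rows} holds for small $c$ and large $C$. We also take $c\le\delta/\sqrt I$.

If $\varepsilon\le c\sigma/\sqrt m$, then $Is^2\le\delta$. So $\Lambda\le1$, and $\varepsilon\le\sigma\sqrt{k/m}$. If $\varepsilon>c\sigma/\sqrt m$, then $\Lambda+\ell\le(I/\delta+2\ell/c^2)\,m\varepsilon^2/\sigma^2$, and $\varepsilon\le\sqrt{\varepsilon\sigma}$. In both cases Theorem \ref{t:rows} gives \eqref{rate}.
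\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gibbs}]
Let $G$ and $c^*$ be as in Lemma \ref{l:couple}. Those events $G\cap\{c^*=c\}$, $c\in X$, that have probability below $\delta\E^{-k}$ have total probability at most $\delta$. On each of the others, $\cP(B_\rho(c))\ge\delta\E^{-k}$ and $\nm{x^*-c}\le\rho$. So, with probability at least $1-3\delta$,
\[
\cP(B_{2\rho}(x^*))\ge\delta\E^{-k}.
\]
Fix such an $x^*$. Let $\cP_0$ be $\cP$ conditioned on this ball, and let $V(x)=L(y-Ax)-L(e)$. By \eqref{mgf} and Lemma \ref{l:rows}, $\bbE\int\E^V\D\cP_0\le\E^{8m\rho^2/\tau^2}$. Jensen's and Markov's inequalities show that, with probability at least $1-\delta$,
\[
\int\E^{-V}\D\cP\ge\delta\E^{-k}\Big(\int\E^V\D\cP_0\Big)^{-1}\ge\delta^2\exp\big(-k-8m\rho^2/\tau^2\big).
\]
Define $r$ by $c_1\kappa^3r^2/2=8\rho^2+\tau^2(k+3\ell)/m$. If $C$ is large, then $r\le\tau$. The same two results give
\[
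\bbE\int_{\nm{x-x^*}\ge r}\E^{-V}\D\cP\le\exp\big(-c_1\kappa^3mr^2/(2\tau^2)\big)=\delta^3\exp\big(-k-8m\rho^2/\tau^2\big).
\]
Thus $\bbP[\nm{x^*-\check x}\ge r]\le5\delta$. Since $\tau=\sigma+C\rho$ and $k+\ell\le m$, the radius $r$ has the stated size.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gauss}]
Let $\Lambda=m(K+1)/\delta$, $b=b_0+3\rho$ and $r=4b\exp(1+2\Lambda/m)$. Apply Theorem \ref{t:main} with $M=\E^\Lambda$, $S=\bbR^m$ and $\varphi(A,w)=\one_{T_b}(w)$. Lemma \ref{l:gaussmat} gives
\[
\Delta(M)\le\delta,\qquad\Cnear(\rho;\bbR^n)\le\E^{-m/8}\le\delta,\qquad M\E^k\Cfar(r;\bbR^n)\le\E^{k-m/2}\le\delta.
\]
Since $r+\rho\le C(\rho+b_0)$, the result follows.
\end{proof}

\section{Proofs of Theorems \ref{t:simp}, \ref{t:main} and \ref{t:iid}}

The proof of Theorem \ref{t:main} has three steps. We couple $x^*\sim\cR$ with $z^*\sim\cP$ and attach a centre of the cover to the pair. We then pass to an experiment in which $z^*$ generates the data. In that experiment the residual $y-A\hat x$ has the law of the noise and is independent of $(\hat x,A)$, so a union bound over the centres finishes the argument. The only result from the earlier appendices used for Theorem \ref{t:iid} is Lemma \ref{l:loss}, and Theorem \ref{t:main} uses none.

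\subsection{Technical lemmas}

\begin{lemma}[Coupling]\label{l:couple}
Under (i) and (ii), there is a coupling $(x^*,z^*)$ of $\cR$ and $\cP$, together with an event $G$ and a centre $c^*\in X$ that are determined by $(x^*,z^*)$, such that the following hold. We have $\bbP[\nm{x^*-z^*}>\varepsilon]\le\delta$ and $\bbP(G)\ge1-2\delta$. On $G$,
\[
\nm{x^*-z^*}\le\varepsilon,\qquad\nm{x^*-c^*}\le\rho_\cR,\qquad\nm{z^*-c^*}\le\rho_\cP.
\]
\end{lemma}

\begin{proof}
Take a $W_p$-optimal coupling. The first claim follows from Markov's inequality if $p<\infty$, and is immediate if $p=\infty$. Let $w$ be whichever of $x^*$ and $z^*$ has the covered distribution. Let $c^*$ be a centre nearest to $w$, with ties broken in a fixed order. Take $G=\{\nm{x^*-z^*}\le\varepsilon,\ \nm{w-c^*}\le\eta\}$.
\end{proof}

Draw $(A,e)\sim\cA\otimes\cE$ independently of $(x^*,z^*)$. We write $\bbP$ for the experiment with $y=Ax^*+e$, and $\bbQ$ for the experiment with $y=Az^*+e$. In both, the conditional law of $\hat x$ given all other variables is $\cP(\cdot\,|\,y,A)$.

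\begin{lemma}[Change of measure]\label{l:transfer}
Let $F=F(x^*,z^*,A,y,\hat x)$ be a Borel function with values in $[0,1]$ that vanishes when $\nm{x^*-z^*}>\varepsilon$. Then $\bbE_\bbP F\le\Delta(M;D_1)+M\,\bbE_\bbQ F$.
\end{lemma}

\begin{proof}
Almost surely $u=x^*-z^*$ lies in $D_1$. Condition on $(x^*,z^*)$ with $\nm u\le\varepsilon$, and define the test
\[
\chi(A,w)=\int F(x^*,z^*,A,Az^*+w,x)\,\cP(\mathrm dx\,|\,Az^*+w,A).
\]
The conditional mean of $F$ is $\bbE\chi(A,Au+e)$ under $\bbP$, and $\bbE\chi(A,e)$ under $\bbQ$. Apply the definition of $\Delta$ and integrate over $(x^*,z^*)$.
\end{proof}

\begin{lemma}[The posterior residual]\label{l:exchange}
Under $\bbQ$, the triples $(\hat x,A,y)$ and $(z^*,A,y)$ have the same law. Consequently, $\hat e=y-A\hat x$ satisfies $(\hat x,A,\hat e)\sim\cP\otimes\cA\otimes\cE$.
\end{lemma}

\begin{proof}
Under $\bbQ$, both $z^*$ and $\hat x$ have conditional law $\cP(\cdot\,|\,y,A)$ given $(y,A)$. For the second claim, apply the map $(x,A,y)\mapsto(x,A,y-Ax)$ to both triples.
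\end{proof}

\subsection{Proofs of Theorem \ref{t:main} and Corollary \ref{c:AH}}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $F=\one_G\one_{\nm{\hat x-c^*}\ge r}$ and $\Phi=\varphi(A,y-Ac^*)$. By Lemma \ref{l:couple},
\[
\bbP[\nm{x^*-\hat x}\ge r+\rho_\cR]\le2\delta+\bbE_\bbP F.
\]
The pair $(G,c^*)$ depends only on $(x^*,z^*)$, which is independent of $(A,e)$. Conditioning on $(x^*,z^*)$ gives
\begin{equation}\label{near}
\bbE_\bbP[\one_G(1-\Phi)]\le\Cnear(\rho_\cR;D_\cR),\qquad\bbE_\bbQ[\one_G(1-\Phi)]\le\Cnear(\rho_\cP;D_\cP).
\end{equation}
For each $c\in X$ we have $y-Ac=A(\hat x-c)+\hat e$. Therefore
\[
F\Phi\le\one_{S^c}(\hat e)+\sum_{c\in X}\one_{\nm{\hat x-c}\ge r}\,\one_S(\hat e)\,\varphi\big(A,A(\hat x-c)+\hat e\big).
\]
By Lemma \ref{l:exchange}, under $\bbQ$ the pair $(A,\hat e)$ has law $\cA\otimes\cE$ given $\hat x$, and $\hat x-c\in D_\cP$ almost surely. Since $|X|\le\E^k$,
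\begin{equation}\label{far}
\bbE_\bbQ[F\Phi]\le\cE(S^c)+\E^k\Cfar(r;D_\cP).
\end{equation}
Now $F\le\one_G(1-\Phi)+F\Phi$. Applying Lemma \ref{l:transfer} to $F\Phi$ gives
\[
\bbE_\bbP F\le\bbE_\bbP[\one_G(1-\Phi)]+\Delta(M;D_1)+M\,\bbE_\bbQ[F\Phi].
\]
Applying it to $F$ instead gives
\[
\bbE_\bbP F\le\Delta(M;D_1)+M\,\bbE_\bbQ[\one_G(1-\Phi)]+M\,\bbE_\bbQ[F\Phi].
\]
Substitute \eqref{near} and \eqref{far}, and take the smaller bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:AH}]
Let $M=\Dshift(t\varepsilon,c'\sigma)$. We may assume that $0<M<\infty$, since the bound is otherwise vacuous. If $\nm e\le c'\sigma$ and $\nm{Au}\le t\varepsilon$, then $p_\cE(e)\le Mp_\cE(e+Au)$. So \eqref{hockey} gives
\[
\Delta(M;D_1)\le\Cabs(\varepsilon,t\varepsilon;D_1)+\Dupp(c'\sigma).
\]
Take $S=B_{d\sigma}(0)$, $\varphi(A,w)=\one_{\nm w\le d(\eta+2\sigma)}$ and $r=3d^2(\eta+\sigma)$. Since $\rho_\cP\le\eta+\sigma$, we have $\Cnear(\rho_\cP;D_\cP)\le\Cupp(d;D_\cP)+\Dupp(d\sigma)$. If $e\in S$ and $\varphi(A,Av+e)=1$, then $\nm{Av}\le d(\eta+3\sigma)\le r/d$. Hence $\Cfar(r;D_\cP)\le\Clow(1/d;D_\cP)$. Finally, $\cE(S^c)\le\Dupp(d\sigma)$ and $\rho_\cR\le\eta+\sigma$. Now apply Theorem \ref{t:main}.
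\end{proof}

\subsection{Proofs of Theorems \ref{t:iid} and \ref{t:simp}}

\begin{proof}[Proof of Theorem \ref{t:iid}]
Let $a=mB^2/\tau^2+\ell$. We apply Markov's inequality to \eqref{mgf}, conditionally on $A$. Together with the assumption on $B$, this gives
\begin{align}
\bbP[L(Au+e)-L(e)>a]&\le2\delta,&&\nm u\le\rho,\label{up}\\
\bbP[L(Av+e)-L(e)<c_1\Psi(Av)-t]&\le\E^{-t},&&v\in\bbR^n,\ t\ge0.\label{down}
\end{align}

\emph{1. The case $\Lambda>1$.} Let $b=\sqrt{m\lambda}+\lambda$. We use Theorem \ref{t:main} with
\[
M=\E^\Lambda,\qquad S=\{w:L(w)\ge-b\},\qquad\varphi(A,w)=\one_{L(w)\le a+b}.
\]
By \eqref{fluct} and \eqref{up}, $M\cE(S^c)\le\delta$ and $\Cnear(\rho_\cR;D_\cR)\le3\delta$. If $e\in S$ and $\varphi(A,Av+e)=1$, then $L(Av+e)-L(e)\le a+2b$. By \eqref{down}, outside an event of probability $\E^{-k-\lambda}$ this forces $c_1\Psi(Av)\le a+2b+k+\lambda$, and hence
\[
\nm{Av}_*^2\le56^2\Big(B^2+\tau^2\,\frac{k+4\lambda}m+2\tau^2\sqrt{\frac\lambda m}\Big)\le\omega^2.
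\]
Thus $\Cfar(r;D_\cP)\le\E^{-k-\lambda}+\beta$. Theorem \ref{t:main} yields $\bbP[\nm{x^*-\hat x}\ge r+\rho]\le9\delta+\E^{k+\Lambda}\beta$.

\emph{2. The case $\Lambda\le1$.} Here we use the factor-two argument of \cite{JADPDT}. Let $\tilde x=\tilde x(A,y)$ minimize $L(y-Ac)$ over $c\in X$, with ties broken in a fixed order. We work under $\bbQ$. By Lemma \ref{l:couple}, \eqref{up}, \eqref{down} and a union bound, with probability at least $1-5\delta$ we have
\[
L(y-Ac^*)-L(e)\le a\qquad\text{and}\qquad L(y-Ac)-L(e)\ge c_1\Psi(A(z^*-c))-k-\ell,\quad\forall c\in X.
\]
On this event $c_1\Psi(A(z^*-\tilde x))\le a+k+\ell$, so $\nm{A(z^*-\tilde x)}_*\le\omega$. A second union bound over $X$, conditionally on $z^*$, gives
\[
\bbQ[\nm{z^*-\tilde x}\ge r]\le5\delta+\E^k\beta.
\]
Since $\tilde x$ is a function of $(A,y)$, Lemma \ref{l:exchange} gives the same bound for $\nm{\hat x-\tilde x}$. Hence $\bbQ[\nm{z^*-\hat x}\ge2r]\le10\delta+2\E^k\beta$. Now apply Lemma \ref{l:transfer} to the indicator of $\{\nm{x^*-z^*}\le\varepsilon,\ \nm{z^*-\hat x}\ge2r\}$. We obtain
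\[
\bbP[\nm{x^*-\hat x}\ge2r+\varepsilon]\le\delta+2\delta+\E^\Lambda(10\delta+2\E^k\beta)\le31\delta+2\E^{k+\Lambda}\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:simp}]
By Lemma \ref{l:cost}(a), $\Lambda$ is a shift cost. Apply case (G) of Theorem \ref{t:iid} with $B=\theta\rho$ and $r=d\omega$. If $\nm v\ge r$ and $\nm{Av}\le\omega$, then $\nm{Av}\le\nm v/d$. So $\beta\le\Clow(1/d)$. Since $\lambda\le s^2+2\ell$,
\[
\sigma\sqrt{\lambda/m}\le\theta\varepsilon+\sigma\sqrt{2\ell/m},\qquad\sigma(\lambda/m)^{1/4}\le\sqrt{\theta\varepsilon\sigma}+\sigma(2\ell/m)^{1/4}.
\]
Therefore $\omega\lesssim r_0$ and $2r+\rho\lesssim d\,r_0$, which completes the proof.
\end{proof}

\end{document}
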